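# The limits of generalized knockoffs: Sharp asymptotic worst-case FDR in partially linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Su et al. (2023) build fixed-X knockoffs for a partially linear model after projecting out $K$ spline directions, and state that exchangeability holds whenever $n\ge 2p$. We determine how far this guarantee can go. We assume Gaussian errors and no spline bias, and study the largest false discovery rate (FDR) of knockoff+ at level $q$ over all coefficients and all antisymmetric functions of the $2p$ feature–response inner products. For nonsingular knockoffs with a generic fixed orthonormal completion and $p\ge1/q$, this FDR is one when $n<2p+K$. For a uniformly random completion, its supremum over designs is $\min\{1,q\,p^{K/(n-p)}\}+o(1)$.

Our main result is a lower bound for every response-independent completion obeying a moment condition. For each design whose explicit sensitivity index $\Lambda\le\log p$ diverges, the best attainable worst-case FDR is
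$$\mathbb E\min\Big\{1,\;q\exp\Big(\Lambda|\eta|\sqrt{2/(n-p-K)}\Big)\Big\}+o(1),\qquad \eta\sim N(0,1).$$
For well-separated knockoffs in this class, asymptotic FDR control is therefore possible if and only if $n-p-K\gg\log^2p$.

## 1 Introduction

The partially linear model combines $p$ linear effects with an unknown function of one further covariate. For $n$ observations it reads
$$Y=X\beta+g(U)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
with $\sigma$ unknown. The goal is to select the nonzero entries of $\beta$ while controlling the FDR.

In linear models with $n\ge2p$, the fixed-X knockoffs of Barber and Candès (2015) do this for every sufficient and antisymmetric statistic. Building on Liu et al. (2024), Su et al. (2023) adapt the construction to (1.1). They project out a $K$-dimensional spline space and complete the projected design with $p$ orthonormal vectors. Their Theorem 2 asserts the exchangeability from which FDR control for all such statistics would follow. However, the projected response has only $n-p-K$ residual directions. When $n=2p$, as in their low-dimensional simulations, this is $K$ too few.

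Earlier work does not quantify the cost of this shortage. Li and Fithian (2021) interpret knockoffs as adding noise to the least squares estimator, and give a rank condition under which the residuals supply that noise exactly. For $p<n<2p$, Barber and Candès (2015) suggest simulating the missing noise with an estimated variance, as an approximation. In the model-X setting, Barber et al. (2020) bound FDR inflation by the exponential of a swap log-likelihood ratio. Their converse uses a special procedure built around one feature and does not match that factor. Fan et al. (2023) give sufficient conditions for robustness through coupling. Zhang (2026) constructs dependent scores on which the knockoff+ threshold has FDR near one. We know of no matching bounds for a given design, nor of a lower bound that holds across constructions.

This paper provides both. First, with a fixed completion, a shortage of one direction can raise the worst-case FDR to one. Thus Theorem 2 of Su et al. (2023) is false as stated. Second, a uniformly random completion limits the inflation to the factor $\exp\{\Lambda K/(n-p)\}$, and this factor is attained. Third, we find the asymptotically optimal completion and its FDR. For well-separated knockoffs, the requirement $n\ge2p$ can be replaced by $n-p-K\gg\log^2p$, and by nothing weaker.

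The main difficulty is the lower bound, because a completion may generate non-Gaussian noise with arbitrary dependence. We show that a statistic can learn tail imbalances from the active features and exploit them on the nulls. Avoiding a large imbalance forces the noise to have approximately Gaussian tails. Their scale then inherits the sampling error of the residual variance.

Section 2 sets up the problem. Section 3 treats orthonormal completions, Section 4 treats general ones, and Section 5 concludes. All proofs are in the Supplementary material.

## 2 Preliminaries

We write $B_j$ for column $j$ of a matrix $B$, and $\|\cdot\|$ for the Euclidean or operator norm. The level $q\in(0,1)$ is fixed. Limits are taken as $p\to\infty$, and all other quantities may vary with $p$. Put
$$\Psi(x)=\min\{1,qe^x\},\qquad x\ge0.$$

### 2.1 Recap: Projection and generalized knockoffs

Treat $X$ and $U$ as fixed. Let $Z$ be the $n\times K$ spline basis matrix and $P_Z$ the projection onto its columns. Define
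$$X^*=(I-P_Z)X,\quad Y^*=(I-P_Z)Y,\quad \Sigma=X^{*\top}X^*,\quad \nu=n-p-K.$$
Choose $S=\operatorname{diag}(s_1,\dots,s_p)$ and a square matrix $C$ with $C^\top C=2S-S\Sigma^{-1}S$. The following condition is in force throughout.

**Condition 1 (Design).** The matrix $[Z,X]$ has full column rank, $\nu\ge1$, and $g(U)\in\operatorname{col}(Z)$. The matrix $S$ is nonrandom and $0\prec S\preceq2\Sigma$.

Generalized knockoffs have the form
$$\widetilde X=X^*(I-\Sigma^{-1}S)+RC,\qquad X^{*\top}R=0.\tag{2.1}$$
We call the $n\times p$ matrix $R$ the *completion*. Su et al. (2023) allow any $R$ with orthonormal columns, which gives
$$\widetilde X^\top\widetilde X=\Sigma,\qquad \widetilde X^\top X^*=\Sigma-S.\tag{2.2}$$

### 2.2 Review of the knockoff filter

The inner products with the response are equivalent to the scores
$$\xi=(X^*+\widetilde X)^\top Y^*,\qquad \zeta=(X^*-\widetilde X)^\top Y^*.$$
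A *statistic* is a measurable map $W(\xi,\zeta)\in\mathbb R^p$ such that negating $\zeta_j$ negates $W_j$ and leaves the other coordinates unchanged. The map is fixed before any randomness is drawn. Under (2.2), these are exactly the sufficient and antisymmetric statistics.

Knockoff+ selects $\widehat{\mathcal S}=\{j:W_j\ge T\}$, where
$$T=\min\left\{t\in\{|W_j|:W_j\ne0\}:\frac{1+\#\{j:W_j\le-t\}}{1\vee\#\{j:W_j\ge t\}}\le q\right\}$$
and $\min\emptyset=\infty$. The false discovery proportion is $\mathrm{FDP}=\#\{j\in\widehat{\mathcal S}:\beta_j=0\}/(1\vee|\widehat{\mathcal S}|)$.

### 2.3 Problem setup

For a fixed or random completion, define
$$\mathrm{FDR}^*=\sup_{\beta,\sigma,W}\mathbb E[\mathrm{FDP}],$$
where the expectation is over $\varepsilon$ and $R$. Exact knockoffs satisfy $\mathrm{FDR}^*\le q$. We call a sequence of completions *asymptotically valid* if $\limsup\mathrm{FDR}^*\le q$.

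**Remark 1.** The subsampling statistic of Su et al. (2023) uses individual rows and is not a function of the scores. Our results concern their knockoff construction and make no claim about that statistic.

**Remark 2.** Our lower bounds hold even though there is no spline bias. The upper bounds persist, by total variation, if $\|(I-P_Z)g(U)\|=o(\sigma)$.

## 3 Orthonormal completions

### 3.1 The sensitivity index

Let
$$a_j=\tfrac12s_j(\Sigma^{-1})_{jj}\in(0,1],\qquad w_j=2\sqrt{a_j(1-a_j)}.$$
For exact knockoffs, $a_j$ is the share of the variance of $\zeta_j$ due to least squares error. The completion supplies the rest. With $w_{(1)}\ge\dots\ge w_{(p)}$, define the *sensitivity index*
$$\Lambda=\max_{1\le k\le p}w_{(k)}\log k.$$
Always $\Lambda\le\log p$, with equality when $\Sigma=S=nI$.

**Condition 2 (Nondegeneracy).** $\Lambda\to\infty$.

This holds whenever a diverging number of the $a_j$ stay away from $0$ and $1$.

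### 3.2 Theoretical results

Let $n\ge2p$. The *uniform completion* is uniformly distributed over orthonormal $p$-frames in $\operatorname{col}(X^*)^\perp$, independently of $\varepsilon$. "Almost every" refers to this distribution.

**Theorem 1 (Failure of a fixed completion).** *Suppose that $\operatorname{rank}(2\Sigma-S)$ exceeds $\nu$ and is at least $1/q$. For almost every orthonormal completion, held fixed, some statistic has FDR equal to one at $\beta=0$.*

If $S\prec2\Sigma$, the assumptions reduce to $n<2p+K$ and $p\ge1/q$. The first inequality is sharp: for $n\ge2p+K$, choosing $R$ orthogonal to $Z$ gives exact knockoffs. The proof is in S.2.

**Theorem 2 (FDR of the uniform completion).** *Let $\delta=K/(n-p)$ and use the uniform completion.*

*(a) Under Condition 2, $\mathrm{FDR}^*=\Psi(\Lambda\delta)+o(1)$.*

*(b) The supremum of $\mathrm{FDR}^*$ over $X$ and $S$ is $\min\{1,qp^\delta\}+o(1)$. It is attained asymptotically by the Lasso signed max statistic when $\Sigma=S=nI$ and $\beta$ has $\lceil\log p\rceil$ nonzero entries, each equal to $4\sigma\sqrt{\log p/n}$.*

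Randomization therefore rescues the construction when $K\log p=o(n-p)$. This includes the choice $K\asymp n^{1/9}$ of Su et al. (2023). The statistic attaining (a) is tailored to the parameters, but (b) shows that a standard statistic suffers the largest possible inflation. The proof is in S.6.

## 4 Small-sample setting: General completions

### 4.1 The Gaussian completion

We now drop orthonormality and allow any $n>p+K$.

**Condition 3 (Completion).** The matrix $R$ is independent of $\varepsilon$, and its law does not depend on $(\beta,\sigma)$. For a fixed constant $c_0$, we have $\mathbb E\exp(\|RC_j\|/\|C_j\|)\le c_0$ whenever $C_j\ne0$.

Every response-independent orthonormal completion qualifies. If $S\prec2\Sigma$, every matrix with $\widetilde X^\top X^*=\Sigma-S$ has the form (2.1), and the moment bound only restricts the lengths of its columns.

The following *Gaussian completion* also qualifies.

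**Step 1.** Take an $n\times\nu$ orthonormal basis $E$ of $\operatorname{col}(Z,X)^\perp$.

**Step 2.** Draw a $\nu\times p$ matrix $G_0$ of independent standard normals and set $R=EG_0/\sqrt\nu$.

**Step 3.** Form (2.1) and apply knockoff+ to any statistic of the scores.

In distribution, this simulates the knockoff noise using the residual variance estimate. It is a variant of the plug-in idea of Barber and Candès (2015).

### 4.2 Theoretical results

**Theorem 3 (Optimal worst-case FDR).** *Assume Condition 2, and let $\eta\sim N(0,1)$. Every sequence of completions satisfying Condition 3 has*
$$\mathrm{FDR}^*\ge\mathbb E\,\Psi\big(\Lambda|\eta|\sqrt{2/\nu}\big)-o(1).$$
*The Gaussian completion attains this bound up to $o(1)$.*

Theorem 3 needs no eigenvalue or incoherence condition. Within this class, validity is achievable exactly when $\nu/\Lambda^2\to\infty$. If $\nu/\Lambda^2\to0$, every completion has $\mathrm{FDR}^*\to1$. The proof is in S.7.

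**Corollary 1 (Sharp sample size).** *Suppose the knockoffs are well separated: $\|\Sigma\|\le c_2n$ and $\min\{s_j,2\Sigma_{jj}-s_j\}\ge c_1n$ for all $j$, with fixed $c_1,c_2>0$. An asymptotically valid completion satisfying Condition 3 exists if and only if*
$$(n-p-K)/\log^2p\to\infty.$$
*For $n\ge2p$, the uniform completion is asymptotically valid if and only if $K\log p/(n-p)\to0$.*

The bound involving $c_1$ is the minimal eigenvalue condition of Su et al. (2023), applied to each single feature. With fewer observations one must give up separation. Power can survive this.

**Corollary 2 (Power).** *Suppose that the eigenvalues of $\Sigma/n$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$ and that $\nu\to\infty$. Let $\mu^2\gg\log p+\log^2p/\nu$. There is an $S$ for which the Gaussian completion is asymptotically valid. Moreover, one statistic selects an expected proportion $1-o(1)$ of the active features whenever there are at least $2/q$ of them, all with $|\beta_j|\ge\sigma\mu/\sqrt n$.*

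On such designs, the signal level $\mu\gg\sqrt{\log p}$ in Theorem 4 of Su et al. (2023) remains sufficient when $n-p-K$ is only of order $\log p$. Both corollaries are proved in S.8.

## 5 Conclusion

Under Conditions 1–3, the best worst-case FDR of generalized knockoffs is asymptotically a function of the single ratio $\Lambda^2/(n-p-K)$. The lower bound concerns guarantees that hold for all statistics, so a particular statistic may do better. It does not cover knockoffs that use the response, such as those of Freestone et al. (2026). We leave these cases open, along with the necessity of the term $\log^2p/\nu$ in Corollary 2.

## Supplementary material

We pass to subsequences when convenient. We also use that $\Psi$ is 1-Lipschitz and that $\sup_x|\Psi(cx)-\Psi(x)|\to0$ as $c\to1$.

### S.1 Coordinates

We use the conditioning viewpoint of Barber and Candès (2019) and Li and Fithian (2021). Call $(\xi,|\zeta|)$ the *masked data*. Any rule $W_j=\operatorname{sign}(\zeta_j)\psi_j(\xi,|\zeta|)$ is a statistic.

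Let $e$ be the projection of $\varepsilon/\sigma$ onto $\operatorname{col}(Z,X)^\perp$, and set
$$v_1=\Sigma^{-1/2}X^{*\top}\varepsilon/\sigma,\qquad h=R^\top e,\qquad v=(v_1,h).$$
Then $v_1\sim N(0,I_p)$ is independent of $(R,e)$. With
$$A=\begin{pmatrix}\Sigma^{1/2}\\0\end{pmatrix},\qquad \widetilde A=\begin{pmatrix}\Sigma^{1/2}(I-\Sigma^{-1}S)\\C\end{pmatrix},$$
the scores are $(A\pm\widetilde A)^\top(A\beta+\sigma v)$, and $(A,\widetilde A)$ satisfies the Gram identities (2.2).

The vectors $d_j=(A_j-\widetilde A_j)/\sqrt{2s_j}$ are therefore orthonormal, and orthogonal to the columns of $A+\widetilde A$. Writing $z_j=\langle d_j,v\rangle$, we have
$$\zeta_j=s_j\beta_j+\sigma\sqrt{2s_j}\,z_j.$$
For a null $j$, the reflection $v^{(j)}=v-2z_jd_j$ negates $\zeta_j$ and fixes all other scores. Also, for fixed $(\beta,\sigma)$ and any $c\in\operatorname{col}(A,\widetilde A)=\mathbb R^p\oplus\operatorname{col}(C)$,
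$$\langle c,v\rangle=\sum_i\langle c,d_i\rangle z_i+\text{a known affine function of }\xi.\tag{S.1}$$

Write $d_j=(\sqrt{a_j}f_j,\sqrt{1-a_j}\,u_j)$ with unit vectors $f_j,u_j$. Here $u_j=-C_j/\|C_j\|$ when $a_j<1$. Define
$$b_j=\langle f_j,v_1\rangle,\qquad \omega_j=\langle u_j,h\rangle,\qquad y_j=\sqrt{1-a_j}\,b_j-\sqrt{a_j}\,\omega_j.$$
Then $y_j=\langle c_j,v\rangle$ for a unit vector $c_j\perp d_j$, and (S.1) applies to $c_j$ when $a_j<1$.

Let $\omega_j'$ be the value of $\omega_j$ at $v^{(j)}$, and let $\kappa_j=2a_j-1$. Direct calculation gives
$$\omega_j=\sqrt{1-a_j}\,z_j-\sqrt{a_j}\,y_j,\qquad \omega_j'=-\sqrt{1-a_j}\,z_j-\sqrt{a_j}\,y_j=\kappa_j\omega_j-w_jb_j.\tag{S.2}$$
The reflection changes $\|h\|^2$ by
$$\Delta_j=\omega_j'^2-\omega_j^2=2w_jz_jy_j,\qquad |\Delta_j|\le w_j(b_j^2+\omega_j^2).\tag{S.3}$$

We will need a standard variance bound.

**Lemma 1.** *If jointly Gaussian standard normals $x_j$ have correlation matrix $B$, then $\operatorname{Var}\sum_j\varphi_j(x_j)\le\|B\|\sum_j\operatorname{Var}\varphi_j(x_j)$.*

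*Proof.* Expand in orthonormal Hermite polynomials. Degree $l\ge1$ contributes a quadratic form in the entrywise power $B^{\circ l}$. The Schur product theorem gives $B^{\circ l}\preceq\|B\|I$. ∎

### S.2 Proof of Theorem 1

The vector $h$ lies in $R^\top\operatorname{col}(Z,X)^\perp$, which has dimension at most $\nu<\operatorname{rank}C$. The vectors in $\operatorname{col}(C)$ orthogonal to this space form a nonzero subspace. For uniform $R$, its law is invariant under rotations of $\operatorname{col}(C)$. Hence, for almost every $R$, it contains a vector $\lambda$ with $\langle\lambda,u_j\rangle\ne0$ for all $j\in J_0=\{j:C_j\ne0\}$.

Fix such an $R$ and take $\beta=0$. Since $\langle(0,\lambda),v\rangle=0$, equation (S.1) shows that $\xi$ determines a sum $\sum_{j\in J_0}\lambda_jz_j$ with all $\lambda_j\ne0$.

The Gaussian vector $z$ is nondegenerate, because the $f_j$ are linearly independent. Almost surely, then, no nonempty subsum vanishes. The value of the sum and the magnitudes $|z_j|$ thus determine all the signs in $J_0$.

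Let $\psi_j$ be the recovered sign for $j\in J_0$, and zero otherwise. Then $W_j=1$ throughout $J_0$ and no $W_j$ is negative. Since $|J_0|\ge\operatorname{rank}C\ge1/q$, all these null features are selected. ∎

### S.3 An upper bound for isotropic noise

**Lemma 2.** *Suppose $h=\theta\chi\,\Gamma/\|\Gamma\|$, where $\theta>0$, $\chi^2\sim\chi^2_m$ and $\Gamma\sim N(0,I_p)$ are independent, and $m\le p^{3/2}$. If $\|h\|^2/p\to1$ in probability, then*
$$\mathrm{FDR}^*\le\mathbb E\,\Psi\big(\Lambda\big|\|h\|^2/p-1\big|\big)+o(1).$$

*Proof.* Put $H=\|h\|^2$. Given $\theta$, the density of $v$ is
$$f(v)\propto H^{(m-p)/2}\exp\{-\|v_1\|^2/2-H/(2\theta^2)\}.$$
Reflections preserve $\|v\|$, so
$$\mathcal L_j:=\log\frac{f(v)}{f(v^{(j)})}=\frac{\Delta_j}{2}(\theta^{-2}-1)+\frac{p-m}{2}\log(1+\Delta_j/H).$$

Fix a small $\alpha>0$ and order the features by decreasing $w_j$. Each variable $(b_j^2+\langle u_j,\Gamma\rangle^2)/2$ is standard exponential. By a union bound, these variables are at most $(1+\alpha)\log j+O_P(1)$ simultaneously. Thus (S.3) gives
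$$\max_j|\Delta_j|/2\le(1+\alpha+o_P(1))\Lambda+O_P(1).$$
Since $\theta^{-2}=\chi^2/H$ and $\chi^2-m=O_P(p^{3/4})$, Taylor expansion gives
$$\mathcal L_j=\tfrac12\Delta_j(p/H-1)+o_P(1)$$
uniformly in $j$. Set $B(v)=(1+2\alpha)\Lambda|H/p-1|+\alpha$. The event
$$\mathcal E=\{\max_j\mathcal L_j\le B,\ \max_j|\Delta_j|\le10\log p\}$$
then has probability tending to one. It does not depend on $(\beta,\sigma,W)$.

We now localize the leave-one-out argument of Barber et al. (2020). Let $T_j$ be the threshold computed after replacing $W_j$ by $|W_j|$, and put
$$I_j^\pm=\frac{\mathbf 1\{\pm W_j\ge T_j\}}{1+\#\{i\ne j:W_i\le-T_j\}}.$$
Then $\mathrm{FDP}\le q\sum_{j\text{ null}}I_j^+$, and $I_j^+(v)=I_j^-(v^{(j)})$ for null $j$.

Furthermore, $\sum_jI_j^-\le1$. To see this, suppose $I_i^-,I_j^->0$ and $T_j\le T_i$. The two modified vectors have identical counts at every $t\le T_j$, so $T_i=T_j$. Each nonzero term therefore has denominator at least the number of nonzero terms.

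Let $\varphi$ equal one up to $\log(1/q)$, vanish beyond $\log(1/q)+\alpha$, and be linear in between. On $\mathcal E$, we have $|B(v)-B(v^{(j)})|=O(\log^2p/p)$. Changing variables from $v$ to $v^{(j)}$ gives, uniformly over null $j$,
$$\mathbb E[I_j^+\varphi(B)\mathbf 1_{\mathcal E}]\le\mathbb E\big[I_j^-\{e^B\varphi(B)+o(1)\}\big].$$
Sum over $j$ and use $\mathrm{FDP}\le\mathrm{FDP}\,\varphi(B)+1-\varphi(B)$ to obtain
$$\mathrm{FDR}^*\le\mathbb E[qe^B\varphi(B)+1-\varphi(B)]+o(1)\le e^\alpha\,\mathbb E\Psi(B)+o(1).$$
Let $\alpha\downarrow0$. ∎

### S.4 From imbalance to false discoveries

Assume Condition 2 and fix $\alpha\in(0,1/100)$. We first choose a convenient set of features.

Let $k_0$ attain the maximum defining $\Lambda$, so that $k_0\to\infty$. Among the $k_0$ features with largest $w_j$, at least $k_0^{1-\alpha}/2$ have their $a_j$ in one interval of length $k_0^{-\alpha}$. Join two of them if $|\langle c_j,d_i\rangle|>k_0^{-\alpha}$ in either order. By Bessel's inequality, this graph has average degree at most $2k_0^{2\alpha}$. Turán's theorem gives an independent set $J$ of size $k\ge k_0^{1-4\alpha}$ for large $p$.

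Put $L=\log k$, and let $(a,w,\kappa)$ be the parameters of one member of $J$. For $i,j\in J$,
$$w_jL\ge(1-4\alpha)\Lambda\to\infty,\qquad |w_j-w|+|\kappa_j-\kappa|=O(k^{-\alpha/2}),\qquad |\langle c_j,d_i\rangle|\le k^{-\alpha}.\tag{S.4}$$
The $d_j$ are orthonormal and $\min(a_j,1-a_j)\ge w_j^2/4$. Hence the Gram matrices of $(f_j)_{j\in J}$ and $(u_j)_{j\in J}$ have norm at most $4L^2$.

Let $\ell=L^{-20}$ and $\varphi_t(x)=\exp(-|x-t|/\ell)$. Define the smoothed counts and their largest imbalance by
$$N_\rho(t,t')=\sum_{j\in J}\varphi_t(\omega_j/\rho)\varphi_{t'}(\omega_j'/\rho),\qquad \mathcal O=\sup\frac{N_\rho(t,t')}{N_\rho(t',t)+k^{2\alpha}},$$
where the supremum is over $|t|,|t'|\le L^3$ and $\rho\in[1/2,2]$.

**Lemma 3.** *If $\max_{j\in J}|\omega_j|\le2L^3$ with probability tending to one, then*
$$\mathrm{FDR}^*\ge(1+\alpha)^{-1}\mathbb E\min\{1,q\mathcal O\}-o(1).$$

*Proof.* We construct $(\beta,W)$ using auxiliary randomness independent of $v$. Some realization does at least as well as the average.

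Take $\sigma=1$. Make each feature in $J$ null independently with probability $\tau=k^{-\alpha}$, and call the null set $\mathcal N$. Give all other features a positive coefficient so large that their $\zeta_j$ are all positive with probability tending to one. On this event, the masked data determine $z_j$ for active $j$ and $|z_j|$ for null $j$.

Condition on $v$. We may assume that $|z_j|,|\omega_j|,|\omega_j'|\le L^4$ on $J$.

*Recovering the pairs.* Estimate $y_j$ from (S.1) by omitting the terms in $\mathcal N$ and dividing those in $J\setminus\mathcal N$ by $1-\tau$. The error is a sum of independent centered variables. By (S.4), each is at most $2k^{-\alpha}L^4$ in magnitude, and their total variance is at most $2\tau L^8$. Bernstein's inequality shows that, with probability tending to one, the error is at most $k^{-\alpha/4}$ for every $j\in J$.

Through (S.2), we recover $(\omega_j,\omega_j')$ to this accuracy for active $j\in J$. For null $j$, use $|z_j|$ in place of $z_j$. This recovers the pair in its true order if $z_j>0$, and in reverse order if $z_j<0$. These errors change each summand of $N_\rho$ by a factor $1+o(1)$.

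*Choosing a test.* Restrict $(t,t',\rho)$ to a grid of mesh $L^{-25}$. It has $L^{O(1)}$ points, and rounding to it changes every summand by a factor $1+o(1)$. Compute the counts from the estimated pairs of the active features in $J$. By Chebyshev's inequality, with probability tending to one, they equal
$$(1+o(1))N_\rho(t,t')+o(k^{2\alpha})$$
throughout the grid.

Choose the grid point with the largest estimated imbalance. Denote its true forward and reverse counts by $N_+,N_-$, and their estimates by $\widehat N_+,\widehat N_-$. With $N_0=N_-+k^{2\alpha}$, we have $N_+/N_0\ge(1-o(1))\mathcal O-o(1)$.

*Defining the statistic.* For null $j$, let $\pi_j^+$ and $\pi_j^-$ be the chosen summand evaluated at the recovered pair and at its reversal. Using an independent uniform variable, set $\psi_j=\pm1$ with probabilities $\pi_j^\pm/2$, and $\psi_j=0$ otherwise. Set $\psi_j=1$ on
$$m_+=\Big\lceil\tfrac{\tau}{2}\big\{(1+\alpha)(\widehat N_-+k^{2\alpha})/q-\widehat N_+\big\}_+\Big\rceil=o(k)$$
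active features, and $\psi_j=0$ on the rest. Let $W_j=\operatorname{sign}(\zeta_j)\psi_j$.

Let $n_\pm$ count the nulls with $W_j=\pm1$. At each grid point, these counts are sandwiched between sums of independent indicators with means $(1\pm o(1))\tau N_\pm/2$. Since $\tau k^{2\alpha}=k^\alpha$, Chebyshev's inequality and a union bound over the grid give
$$n_\pm=\tfrac\tau2\{(1+o(1))N_\pm+o(k^{2\alpha})\}$$
with probability tending to one. Consequently,
$$1+n_-\le(1+o(1))\tfrac\tau2N_0,\qquad n_++m_+=(1+o(1))\tfrac\tau2\max\{N_+,(1+\alpha)N_0/q\}.$$
The filter therefore has $T=1$, and
$$\mathrm{FDP}=\frac{n_+}{n_++m_+}\ge\frac{\min\{1,q\mathcal O\}}{1+\alpha}-o(1).\qquad∎$$

### S.5 Imbalance cannot be avoided

Let $Q_0=2(1-4\alpha)L$ and define
$$t_*=(\sqrt{1-a}-\sqrt a)\sqrt{Q_0/2},\qquad t_*'=-(\sqrt{1-a}+\sqrt a)\sqrt{Q_0/2}.$$
By (S.4),
$$D:=(t_*'^2-t_*^2)/2=(1-4\alpha)wL\in[(1-8\alpha)\Lambda,\ \log p].$$

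The next lemma is in the spirit of Weiss (1975): reversibility of an autoregression forces Gaussianity. Here the autoregression is the swap (S.2).

**Lemma 4.** *Suppose $\omega_j=rV_j$ on $J$, with $(r,V)$ independent of $v_1$. Assume that $r\to1$ in probability and that $\max_J|V_j|\le L^3$ with probability tending to one. Put*
$$M(t)=\sum_{j\in J}\varphi_t(V_j),\qquad x(V)=\log\{M(t_*)/M(t_*')\}.$$
*With probability tending to one, either $\mathcal O\ge1/q$, or both*
$$M(t_*')\ge k^{1-o(1)}e^{-t_*'^2/2}\quad\text{and}\quad\mathcal O\ge(1-o(1))e^{|x(V)-Dr^2|}.\tag{S.5}$$
*In particular,*
$$\mathrm{FDR}^*\ge(1+\alpha)^{-1}\mathbb E\Psi(|x(V)-Dr^2|)-o(1).\tag{S.6}$$

*Proof.* Condition on $(r,V)$, with $r=1+o(1)$ and $\max_J|V_j|\le L^3$. Define
$$Q(t,t')=t^2+(t'-\kappa t)^2/w^2,\qquad G(t)=M(t)e^{r^2t^2/2},$$
$$F(t,t')=\frac{2\ell r}{w\sqrt{2\pi}}\,G(t)\,e^{-r^2Q(t,t')/2}.$$
The form $Q$ is symmetric because $\kappa^2+w^2=1$. The prefactor in $F$ is $k^{o(1)}$.

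*Evaluating the counts.* By (S.2), $\omega_j'/r$ is normal with mean $\kappa_jV_j$ and variance $w_j^2/r^2$. Fix $|t|,|t'|\le L^3$. Terms with $|V_j-t|>\ell L^2$ or $|\omega_j'/r-t'|>\ell L^2$ contribute at most $ke^{-L^2}$ to $N_r(t,t')$. On the remaining range, (S.4) shows that the density is within a factor $1+o(1)$ of the $N(\kappa t,w^2/r^2)$ density at $t'$. Hence
$$\mathbb EN_r(t,t')=(1+o(1))F(t,t')+o(1).$$
Lemma 1 bounds the variance by $4L^2$ times the mean. Therefore, with probability $1-O(k^{-\alpha})$,
$$N_r(t,t')=(1+o(1))F(t,t')+o(k^{2\alpha}).\tag{S.7}$$
We use only $O(L)$ pairs below, all determined by $V$, so (S.7) holds for them simultaneously with probability tending to one.

Suppose $\mathcal O<1/q$. Then (S.7) and the symmetry of $Q$ give, for these pairs,
$$F(t,t')\ge k^{3\alpha}\quad\Longrightarrow\quad G(t')\ge(q/2)G(t).\tag{S.8}$$

*Locating the bulk.* Let $t_0\in[-L^3,L^3]$ maximize $M$. By pigeonhole, $M(t_0)\ge k^{1-o(1)}$. We claim that $|t_0|\le\sqrt L$.

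Otherwise, take $t'=\operatorname{sign}(\kappa t_0)(|\kappa t_0|-w\sqrt L/2)_+$. Then $F(t_0,t')\ge k^{7/8-o(1)}$ and $t_0^2-t'^2\ge wL/2$. By (S.8),
$$M(t')\ge(q/2)e^{r^2wL/4}M(t_0)>M(t_0),$$
a contradiction.

*Reaching the tail.* Call $t,t'$ adjacent if $Q(t,t')\le Q_0$, that is, if $|t'-\kappa t|\le w\sqrt{Q_0-t^2}$. Write $|t|=\sqrt{Q_0}\sin\vartheta$ and $w=\sin\vartheta_0$, with both angles in $[0,\pi/2]$. Then $t$ has a neighbor of magnitude $\sqrt{Q_0}\sin((\vartheta-\vartheta_0)_+)$. Every point of $[-\sqrt{Q_0},\sqrt{Q_0}]$ is thus joined to zero in $O(1/w)$ steps.

Adjacency is symmetric and $Q(t_*,t_*')=Q_0$. So there is a path from $t_0$ through $t_*$ to $t_*'$ with $O(1/w)=o(L)$ steps. Apply (S.8) inductively along it. The accumulated loss is at most $(2/q)^{o(L)}=k^{o(1)}$. Hence $G\ge k^{1-o(1)}$ at every point, and $F\ge k^{4\alpha-o(1)}$ at every step, as the induction requires.

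This proves the first part of (S.5). It also shows that $F(t_*,t_*')$ and $F(t_*',t_*)$ both exceed $k^{3\alpha}$. Their ratio is $\exp\{x(V)-Dr^2\}$, so (S.7) gives the second part. Lemma 3 now gives (S.6). ∎

### S.6 Proof of Theorem 2

For the uniform completion, $h$ has the form in Lemma 2 with $m=\nu$ and $\theta^2\sim\mathrm{Beta}(p/2,(n-2p)/2)$. If $n=2p$, then $\theta=1$. The moments of these distributions give
$$\|h\|^2/p=1-\delta+O_P(p^{-1/2}).$$
Thus $h=r\Gamma$ with $r^2=1-\delta+O_P(p^{-1/2})$.

*Upper bounds.* If $\delta$ stays away from zero, both claimed expressions tend to one and there is nothing to prove. Suppose $\delta\to0$. For $\nu\le p^{3/2}$, Lemma 2 gives $\mathrm{FDR}^*\le\Psi(\Lambda\delta)+o(1)$ without using Condition 2.

For larger $\nu$, use the theorem of Diaconis and Freedman (1987). For $p\le N-4$, the first $p$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ are within $2(p+3)/(N-p-3)$ of $N(0,I_p)$ in total variation. Taking $N=n-p$, we may replace $h$ by $\|e\|\Gamma/\sqrt{n-p}$ and apply Lemma 2 with $m=p$. The upper bound in (b) follows from $\Lambda\le\log p$.

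*Lower bound in (a).* If $\delta\to0$, apply Lemma 4 with $V_j=\langle u_j,\Gamma\rangle$. For $t\in\{t_*,t_*'\}$,
$$\mathbb EM(t)=(1+o(1))\frac{2\ell k}{\sqrt{2\pi}}e^{-t^2/2}\ge k^{4\alpha-o(1)}.$$
Lemma 1 gives $M(t)/\mathbb EM(t)\to1$ in probability. Hence $x(V)=D+o_P(1)$. Use (S.6) and let $\alpha\downarrow0$.

If $\delta\to\delta_0>0$, apply Lemma 4 with scale one and $V=\omega$. With probability tending to one, $|\omega_j|\le\sqrt{1-\delta_0/2}\,|\langle u_j,\Gamma\rangle|$ for all $j$. Gaussian tails and Markov's inequality give
$$M(t_*')\le k^{1+o(1)}e^{-(1+\delta_0/2)t_*'^2/2}+o(1)$$
with probability tending to one. Since $L/2\le t_*'^2\le Q_0$, this rules out (S.5). Thus $\mathcal O\ge1/q$ with probability tending to one, and Lemma 3 gives $\mathrm{FDR}^*\to1$.

*The example in (b).* Take $C=\sqrt nI$. The standardized inner products are $x_j\sim N(\sqrt n\beta_j/\sigma,1)$ and $h_j$. The Lasso signed max statistic is proportional to
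$$W_j=\max(|x_j|,|h_j|)\operatorname{sign}(|x_j|-|h_j|).$$
Let $p_1=\lceil\log p\rceil$, fix $\gamma>0$, and choose $t$ so that $p\,\mathbb P(|\eta|\ge t)=\gamma p_1$. Then $t^2=(2-o(1))\log p$.

With probability tending to one, all active features have $W_j\ge t$, as do $(\gamma+o(1))p_1$ nulls. The number with $W_j\le-t$ is at most
$$\#\{j:r|\Gamma_j|\ge t\}\le\gamma p_1\{p^{-\delta}+o_P(1)\}.$$
Whenever $\gamma/(1+\gamma)<\lim\min\{1,qp^\delta\}$, the filter therefore selects every feature with $W_j\ge t$. Its FDP is then at least $\gamma/(1+\gamma)-o_P(1)$. Take the supremum over such $\gamma$. ∎

### S.7 Proof of Theorem 3

First let $\nu\to\infty$. Put
$$r=\|e\|/\sqrt\nu,\qquad V_j=\sqrt\nu\,\langle Ru_j,e/\|e\|\rangle.$$
Then $\omega=rV$, and $r$ is independent of $V$. Condition 3 and concentration on the sphere give, for $j\in J$,
$$\mathbb P(|V_j|>L^3)\le c_0e^{-L^2}+2e^{-L^2/2}=o(1/k).$$
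Thus Lemma 4 applies.

The distribution function of $\sqrt{\nu/2}\,(r^2-1)$ converges uniformly to that of $\eta$. Among intervals of a given length, the centered one has the largest standard normal probability. Therefore, uniformly in $x\in\mathbb R$ and $t\ge0$,
$$\mathbb P(|x-Dr^2|>t)\ge\mathbb P(D|\eta|\sqrt{2/\nu}>t)-o(1).$$
Condition on $V$ in (S.6) and integrate this inequality against $d\Psi(t)$. Since $D\ge(1-8\alpha)\Lambda$, letting $\alpha\downarrow0$ proves the lower bound.

For the Gaussian completion, $h$ has the law of $r\Gamma$ with $r$ and $\Gamma$ independent. Lemma 2 applies with $\theta=r$ and $m=p$. As $\|h\|^2/p=r^2+O_P(p^{-1/2})$, the same normal approximation gives the matching upper bound.

If $\nu$ is bounded, append independent standard normal coordinates to $e$ and zero rows to $R$. This leaves $h$ unchanged. Choose the enlarged dimension $\nu'\to\infty$ with $\nu'=o(\Lambda^2)$. The lower-bound argument with $\nu'$ gives $\mathrm{FDR}^*\to1$, as claimed. ∎

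### S.8 Proofs of the corollaries

*Corollary 1.* We have $a_j\ge c_1/(2c_2)$. The matrix $B=S^{-1/2}\Sigma S^{-1/2}$ has norm at most $c_2/c_1$, so
$$C^\top C=S^{1/2}B^{-1}(2B-I)S^{1/2}\succeq(c_1/c_2)(2\Sigma-S).$$
Thus $1-a_j=\|C_j\|^2/(2s_j)\ge c_1^2/(4c_2^2)$. It follows that $\Lambda\asymp\log p$, and Theorems 2 and 3 give the claims. ∎

*Corollary 2.* Choose $\tau\le c_1$ with $\tau\mu^2\to\infty$ and $\tau\log^2p/\nu\to0$, and take $S=\tau nI$. Then $\Lambda=O(\sqrt\tau\log p)=o(\sqrt\nu)$, so Lemma 2 gives asymptotic validity.

Let $\bar\beta=(2\Sigma-S)^{-1}\xi$ and $W_j=\bar\beta_j\operatorname{sign}(\zeta_j)$. Given $r=\|e\|/\sqrt\nu$, the error $\bar\beta-\beta$ is centered Gaussian with covariance at most $2\sigma^2\max(1,r^2)(2\Sigma-S)^{-1}$. Hence
$$\|\bar\beta-\beta\|_\infty=O_P(\sigma\sqrt{\log p/n}).$$
With probability tending to one, every active $|W_j|$ exceeds every null $|W_j|$, and $\bar\beta$ has the correct signs on the active set.

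Because $\tau\mu^2\to\infty$, the proportion $f$ of active features whose $\zeta_j$ has the wrong sign tends to zero in probability. At the smallest active $|W_j|$, the knockoff+ ratio is at most $(q/2+f)/(1-f)$. This is below $q$ with probability tending to one, so a proportion $1-o_P(1)$ of the active features is selected. ∎
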